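# Tight Depth Bounds for Rewiring Circuits in Softmax Transformers with Sink Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many layers a causal softmax Transformer needs to rewire its circuits inside one token: to give each of $n$ readers the $d$-dimensional output of whichever of $n$ writers it requests. With $H\ge n$ heads of dimension $d\ge2$ per layer, FFN width $4Hd$ and a free choice of context tokens, the least depth at which a fixed architecture attains every accuracy is
$$\Theta\Big(1+\frac{\log n}{\log(Hd/n)}\Big).$$
The lower bound allows arbitrary real weights, residual width, context length and encoding of the requests. It persists at constant average error if the mean squared gradient is polynomial in $Hd/n$, and it extends to layer-wise residual mechanisms such as HC/mHC, MUDDFormer and AttnRes. The upper bound uses residual width $O(nd)$, at most $nd$ fixed sink tokens, and weights that grow with the accuracy. So with $n$ heads, constant depth is possible exactly when $d\ge n^{\Omega(1)}$. By contrast, a linear network that only gates whole heads needs $\Theta(Ln^{1/L})$ heads per reader at depth $L\le\log_2n$, for every $d$.

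## 1 Introduction

Attention heads form circuits by reading what earlier heads wrote, through virtual weights that are fixed after training (Elhage et al., 2021). Xiao et al. (2026) ask whether this wiring can be selected anew at each token. Their LoomFormer does so with one read of a matrix memory. As evidence that ordinary Transformers pay heavily for the same ability, they prove that switching whole heads on and off takes linearly many heads per reader at the scale of a layer.

That theorem concerns a single step of communication without cancellation. An actual Transformer can relay signals through many layers, superpose and cancel them, and pass them through FFNs and softmax. Xiao et al. note that their argument excludes cancellation and FFNs, and they leave a lower bound for FFN routing open. The question behind their architecture thus remains: what does rewiring cost a Transformer that may use all of its parts?

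We answer it up to a constant factor in depth. With $n$ heads per layer and freely chosen context tokens, rewiring to arbitrary accuracy takes $\Theta(1+\log n/\log d)$ blocks (Theorem 2.2).

When $d=n^{o(1)}$, this rules out every constant-depth solution, even in exact real arithmetic. No fan-in or communication bottleneck is available for the proof, since all the data sit in one token and every projection is dense. We instead bound the dimension spanned by tensor products of columns of the network's Jacobian.

When $d\ge n^{\Omega(1)}$, the obstacle found for node gating disappears. A head that receives content through its *query* and attends to a table of fixed sink tokens acts as a switch. If $d\ge4n$ and the requests are suitably encoded, one attention layer with at most four heads per reader suffices (Theorem 2.3).

We also settle node gating at every depth up to $\log_2 n$, with real gates and cancellation allowed (Theorem 2.5).

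## 2 The Price of Rewiring

**Writers, readers and requests.** The writers' outputs are the rows $X_1,\dots,X_n$ of a *payload* $X\in[-1,1]^{n\times d}$. A *request* is a vector $a\in[n]^n$, and reader $j$ must receive $X_{a_j}$. Throughout, $H\ge n\ge2$, $d\ge2$ and $L\ge1$. Stream states are row vectors.

**Transformers.** A Transformer of *shape* $(L,H,d,D,T)$ is a causal decoder with $L$ blocks and residual width $D$. A block has two residual sub-layers:

- attention with at most $H$ softmax heads of dimension $d$;
- an FFN with at most $4Hd$ units, of the form $\sigma(u)$ or $\sigma(u)v$. Here $u,v$ are affine in the sub-layer's input and $\sigma$ is ReLU, GELU or SiLU.

RMSNorm or LayerNorm, with a positive stabilizing constant, precedes each sub-layer and the final readout. All projections are affine. The results hold for each choice of unit and normalization.

The input is $T$ context tokens followed by a *routing token* with embedding $\operatorname{vec}(X)W^E+b(a)$. The encoding $b(a)$ and the context embeddings may be any functions of $a$, but do not depend on $X$. The output $F(a,X)\in\mathbb R^{n\times d}$ is read at the routing token. The lower bounds allow RoPE and additive positional biases; the constructions use no positional encoding.

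**Definition 2.1.** A shape is *rewirable* if for every $\varepsilon>0$ some weights, encoding and context give $|F_{jc}(a,X)-X_{a_jc}|\le\varepsilon$ for all $a,X,j,c$.

For an individual network, draw $a,X,j,c$ independently and uniformly, and define the *error* and *sensitivity*
$$\mathrm{err}=\big(3\,\mathbb E\,(F_{jc}-X_{a_jc})^2\big)^{1/2},\qquad \Lambda=\mathbb E\,\|\nabla_XF_{jc}\|^2 .$$
The zero output has error $1$. Exact rewiring has sensitivity $1$, and a network that is $\ell$-Lipschitz in $X$ has $\Lambda\le\ell^2$.

**The depth of rewiring.** Our main result is the following.

**Theorem 2.2.** *Let $\Gamma=(128Hd^2/n)^{2L}$.*

*(i) Every rewirable shape has $\Gamma\ge n$, whatever $D$ and $T$ are.*

*(ii) Every Transformer of shape $(L,H,d,D,T)$ satisfies*
$$\mathrm{err}\ \ge\ 1-3\sqrt\Lambda\,(\Gamma/n)^{1/(4L+6)} .$$

*(iii) There is a rewirable shape with*
$$L=O\Big(1+\frac{\log n}{\log(Hd/n)}\Big),\qquad D=O(nd),\qquad T\le\min\{nd,d^2\},$$
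*where the implied constants are absolute. Accuracy $\varepsilon$ is attained with $\Lambda\le1+\varepsilon$, with $b$ affine in $a$, and with a context independent of $a$.*

Since $Hd^2/n\le(Hd/n)^2$ and $Hd/n\ge2$, parts (i) and (iii) match. By (ii), error at most $1/2$ forces $n\le\Gamma\cdot(36\Lambda)^{2L+3}$. So the same depth is optimal for constant error whenever $\Lambda\le(Hd/n)^{O(1)}$.

At $H=n$, for example, the depth is $\Theta(\log n)$ for constant $d$, $\Theta(\log n/\log\log n)$ for $d=\Theta(\log n)$, and $\Theta(1/\delta)$ for $d=n^\delta$ with $\delta\le1$. Attending to the context then costs $O(n^2d^2)$ operations per block, the same order as the dense projections.

**Wide heads.** For large $d$ there is a direct construction with small constants.

**Theorem 2.3.** *Let $d\ge4n$, and let $b(a)$ contain the numbers $a_j$ and $a_j^2$. One attention sub-layer with at most $\lceil n/(1-3n/d)\rceil\le4n$ heads and fewer than $nd$ fixed context tokens rewires to any accuracy.*

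With $n$ writers and $n$ readers, the node-gated model of Xiao et al. needs $n$ heads per reader. Here the number tends to one as $n$ and $d/n$ grow. The two results are consistent, because their model does not use the map from a head's query to its output for routing.

**Layer-wise mechanisms.** A *layer-wise variant* keeps any number of streams per token, with concatenated state $z$. Each sub-layer normalizes and reads $O(1)$ linear images of $z$. Each block may also perform $O(1)$ mixing steps
$$z\mapsto\sum_{s=1}^{\mu}\alpha_s(z)\,zA_s,\qquad\mu=O(L).\tag{1}$$
The matrices $A_s$ are input-independent. Each $\alpha_s$ is a smooth scalar function given by a fixed finite expression in trainable parameters, arithmetic, square roots, $\exp$ and $\operatorname{erf}$. This covers DenseFormer, AttnRes, MUDDFormer, and HC/mHC at a fixed expansion rate, as described by Xiao et al. (2026, Appendix A).

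**Proposition 2.4.** *A layer-wise variant needs $L=\Omega(\log n/\log(Hd/n))$ to be rewirable, or to reach $\mathrm{err}\le1/2$ with $\Lambda\le(Hd/n)^{O(1)}$.*

**Node gating in depth.** A *node-gated network* embeds $X$ linearly in a stream of any width, applies $L$ layers
$$z\leftarrow z+\sum_{h\text{ in the layer}}g_h\,zW_h^VW_h^O$$
with heads of dimension $d$, and reads out linearly. The gates $g_h\in\mathbb R$ are arbitrary functions of $a$. The network *realizes* $a$ if the $d\times d$ block from writer $i$ to reader $j$ is nonzero precisely when $i=a_j$.

**Theorem 2.5.** *Let $1\le L\le\log_2n$. A node-gated network realizing every request has at least $\frac18Ln^{1+1/L}$ heads in total. Conversely, $3Ln^{1+1/L}$ heads suffice to output $X_{a_j}$ exactly at every reader $j$.*

With $O(n)$ heads per layer, node gating therefore takes $\Theta(\log n)$ layers however large $d$ is.

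## 3 Method

This section states the main lemmas. Full proofs are in Appendix A.

### 3.1 From Jacobians to Selectivity

For $C\in\mathbb R^{n\times n}$, with rows indexed by writers and columns by readers, the *selectivity* of reader $j$ is
$$s_j=C_{a_jj}^2\big/\|C_{\cdot j}\|^2,$$
with $s_j=0$ for a zero column. It is the share of the reader's incoming energy that comes from the requested writer.

A *wiring family of type* $(N_1,\dots,N_m)$ is a matrix-valued map $C(\theta_1,\dots,\theta_m)$ that is affine in each block $\theta_l\in\mathbb R^{N_l}$ separately. Its *gain* is
$$G=\prod_{l=1}^m e\,(1+N_l/n).$$

**Lemma 3.1.** *Let $a$ be uniform, and let $C$ be a member of a fixed wiring family, chosen with any dependence on $a$ and on further randomness. For every set $S$ of $k$ readers,*
$$\mathbb E\prod_{j\in S}s_j\le n^{-k}\prod_{l=1}^m\binom{N_l+k}{k}.\tag{2}$$
*Consequently,*
$$\mathbb E\prod_{j=1}^ns_j\le(G/n)^n,\qquad\mathbb E\,\frac1n\sum_{j=1}^ns_j\le2\,(G/n)^{1/(m+1)}.\tag{3}$$

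A fixed matrix has average selectivity at most $1/n$. In geometric mean, each block improves this by a factor governed only by its number of parameters per reader. The fixed linear maps between blocks contribute nothing.

**Lemma 3.2.** *Fix a Transformer and a coordinate $c\in[d]$. There is a wiring family such that, for every $a$ and almost every $X$, the matrix $(\partial F_{jc}/\partial X_{ic})_{i,j}$ is a positive multiple of one of its members. It has $2L$ blocks of size $4Hd^2$ and two of size $n(2L+1)$, and its gain is at most $\Gamma$.*

The context may be arbitrarily long, but it affects a head's derivative only through one $3d\times d$ matrix. This is why $T$ does not appear.

### 3.2 From Sinks to Switches

**Lemma 3.3.** *Let $d\ge4k$, and omit normalization. Suppose the routing token holds bounded vectors $Y_1,\dots,Y_k\in\mathbb R^d$, addresses $b_1,\dots,b_k\in[k]$, and their squares. Then at most $\lceil k/(1-3k/d)\rceil\le4k$ heads can output $Y_{b_1},\dots,Y_{b_k}$ with arbitrarily small error in values and in first derivatives with respect to $Y$. They use fewer than $kd$ fixed sink tokens, with contents stored in $O(d)$ read-only coordinates. The same sinks serve all heads and all accuracies.*

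There is one sink for each combination of reader, writer and coordinate. The addresses suppress the sinks of unwanted writers. The payload slightly perturbs the remaining logits, and the values amplify this perturbation.

For Theorem 2.2(iii), we reduce rewiring to two sorts and a prefix sum. We sort with comparators of arity $k$, where $k$ is of order $\min\{n,\max\{d,H/n\}\}$. FFNs compute the switch settings from the raw request, and either the heads or the FFNs move the payload.

## 4 Connections to Prior Work

The table compares the mechanisms for $n$ writers and $n$ readers.

| Mechanism | Cost of realizing all requests | Source |
|---|---|---|
| Node gating, one step, no cancellation | $n$ heads per reader | Xiao et al. |
| Loom attention, $n$ slots, ports supplied | one read per reader | Xiao et al. |
| Node gating, $L\le\log_2n$ layers, with cancellation | $\Theta(Ln^{1/L})$ heads per reader | Theorem 2.5 |
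| Full Transformer with sinks, $n$ heads per block, arbitrary accuracy | $\Theta(1+\log n/\log d)$ blocks | Theorem 2.2 |

Since $b(a)$ is unrestricted, our lower bounds also hold when the Transformer is handed the ports. The comparison with loom attention is in depth and heads, and does not charge for generating ports.

**Transformer lower bounds.** Chen, Peng and Wu (2024) prove multi-layer lower bounds by communication arguments that depend on bounded precision. Kozachinskiy (2024) treats one layer at infinite precision. Dooley et al. (2026) obtain inexpressibility results for multi-layer real-valued Transformers from VC dimension. Our bound concerns a real-valued payload within one token, does not depend on residual width or context length, and has a matching construction. It makes no claim about languages over a finite alphabet.

**Switching and algebraic complexity.** At fixed depth $L$, Pippenger and Yao (1982) show that rearrangeable networks need $\Omega(n^{1+1/L})$ switches and that $O(n^{1+1/L}(\log n)^{1/L})$ suffice. Their signals follow disjoint paths, whereas Theorem 2.5 permits free linear mixing.

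Lemma 3.1 adapts the dimension counts for products used by Shoup and Smolensky (1996) and by Rónyai, Babai and Ganapathy (2001). It combines them with a projector trace argument like that of Nayak (1999). The construction for Theorem 2.5 adapts transposed and scaled remainder trees (Bostan, Lecerf and Schost, 2003; Bernstein, 2004). Parallel random access by sorting is classical (Nassimi and Sahni, 1981).

**Fixed tokens.** Attention to fixed keys and values can play the role of an FFN (Sukhbaatar et al., 2019), and long prefixes make attention a universal approximator (Petrov, Torr and Bibi, 2024). Lemma 3.3 applies this idea to routing, with a prefix whose length is independent of the accuracy.

## 5 Conclusion

With $n$ heads per block and sink tokens available, a Transformer rewires to arbitrary accuracy in $\Theta(1+\log n/\log d)$ blocks. For this discrete task, loom attention has an unbounded depth advantage when heads are many and narrow. The advantage is only a constant factor when $d\ge n$, as in all four configurations trained by Xiao et al.

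These are statements about representation. Our constructions use large weights, the sorting networks have large constants, and we do not claim that training finds either. We have not determined the depth without context tokens, or at constant error with unrestricted sensitivity.

## Appendix A: Proofs

### A.1 Selectivity and proof of Lemma 3.1

Consider
$$\phi(\theta)=\bigotimes_{j\in S}C_{\cdot j}(\theta)\in(\mathbb R^n)^{\otimes k}.$$
This is a vector-valued polynomial of degree at most $k$ in each block. Its values lie in the span $V$ of its coefficient vectors, and counting monomials gives $\dim V\le\prod_l\binom{N_l+k}{k}$.

Let $P$ be the orthogonal projector onto $V$, and let $\mathbf e_{a_S}$ be the standard basis tensor indexed by $(a_j)_{j\in S}$. If $\phi\ne0$, then
$$\prod_{j\in S}s_j=\frac{\langle\phi,\mathbf e_{a_S}\rangle^2}{\|\phi\|^2}\le\|P\mathbf e_{a_S}\|^2 .$$
If $\phi=0$, the product is zero and the bound still holds. The right side does not depend on $\theta$, and its average over $a_S$ is $\operatorname{tr}P/n^k=\dim V/n^k$. This proves (2). Taking $k=n$ and using $\binom{N+k}{k}\le(e(N+k)/k)^k$ gives the first bound in (3).

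For the second, put $\tau=(G/n)^{1/(m+1)}$. We may assume $\tau<1$. Let $k=\lceil\tau n\rceil$. Then $(N_l+k)/k\le(1+N_l/n)/\tau$, so the right side of (2) is at most $(G\tau^{-m}/n)^k=\tau^k$.

Let $Z=\sum_js_j$. Since each $s_j\in[0,1]$, deleting at most $k-1$ readers leaves total selectivity at least $(Z-k+1)_+$. Summing over one index at a time gives
$$(Z-k+1)_+^k\le\sum_{j_1,\dots,j_k\text{ distinct}}s_{j_1}\cdots s_{j_k}.$$
The right side has expectation at most $(n\tau)^k$. By Jensen's inequality, $\mathbb EZ\le k-1+n\tau\le2n\tau$. ∎

### A.2 Jacobians and proof of Lemma 3.2

By causality, the context states do not depend on $X$. We therefore differentiate only along the routing token, multiplying Jacobians from left to right. First suppose $\sigma$ is smooth.

**Normalization.** Both normalizations have the form $z\mapsto\lambda(z)zA+\beta$, with $A,\beta$ fixed and $\lambda>0$ smooth. The Jacobian is $\lambda A$ plus a matrix of rank at most one.

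**Attention.** Given the context, the output of head $h$ is a smooth function of the routing token's query, key and value. Positional operations are part of this function. Let $B_h\in\mathbb R^{3d\times d}$ be its Jacobian. Up to a matrix of rank at most one, the Jacobian of the sub-layer is
$$I+\sum_hA\,[W_h^Q\ W_h^K\ W_h^V]\,(\lambda B_h)\,W_h^O .$$
This is a fixed affine function of the at most $3Hd^2$ entries of the matrices $\lambda B_h$.

**FFN.** Each unit is a scalar function of at most two affine forms. The same calculation gives a fixed affine function of at most $8Hd\le4Hd^2$ numbers, plus a matrix of rank at most one.

**Composition.** Sub-layer $l$ thus has Jacobian $M_l(\theta_l)+K_l$, where $M_l$ is affine on $\mathbb R^{4Hd^2}$ and $\operatorname{rank}K_l\le1$. Remove the rank-one terms one at a time, including that of the final normalization. Each removal changes the product by a matrix of rank at most one.

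Restrict inputs and outputs to coordinate $c$, and divide by the final positive scale $\lambda$. The result is
$$W_{\rm in}\,M_1(\theta_1)\cdots M_{2L}(\theta_{2L})\,W_{\rm out}+UV^\top,\qquad U,V\in\mathbb R^{n\times(2L+1)},$$
with $W_{\rm in},W_{\rm out}$ fixed. Taking $U$ and $V$ as two further blocks gives the stated family.

With $\kappa=Hd^2/n\ge4$, its gain is
$$\big(e(1+4\kappa)\big)^{2L}\big(e(2L+2)\big)^2\le\big(\tfrac{17}4e\kappa\big)^{2L}(4e)^{2L}\le(128\kappa)^{2L}=\Gamma.$$

**ReLU.** Replace each ReLU at the routing token by either zero or the identity. For fixed $a$, this gives finitely many smooth networks, all covered by the same family. At each $X$, the function $F$ agrees with one of them. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree, so the conclusion holds for almost every $X$. ∎

### A.3 Proof of Theorem 2.2(i) and (ii)

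**Part (i).** We use two standard facts.

- The real field with $\exp$ and $\operatorname{erf}$ is o-minimal, since both functions are Pfaffian (Wilkie, 1999).
- For a family of continuous functions on $[-1,1]$ definable in an o-minimal structure, there is a $B$ such that every member is piecewise monotone with at most $B$ pieces. This follows from the monotonicity theorem and uniform finiteness (van den Dries, 1998, Chapter 3).

Fix a rewirable shape. View $F_{j1}-X_{a_j1}$ as a function of one entry $X_{i1}$. Treat the weights, positional data, context, encoding and other entries of $X$ as parameters. These functions form finitely many definable families, so one $B$ works for all of them.

At accuracy $\varepsilon$, each such function has total variation at most $2B\varepsilon$. It is Lipschitz on $[-1,1]$, so its mean absolute derivative is at most $B\varepsilon$. Hence for every $a$,
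$$\mathbb E_X\sum_{i,j}\Big|\frac{\partial F_{j1}}{\partial X_{i1}}-\mathbf 1[i=a_j]\Big|\le n^2B\varepsilon .$$
For each $a$, choose an $X$ at which Lemma 3.2 applies and the sum is at most $n^2B\varepsilon$. As $\varepsilon\to0$, all the corresponding selectivities tend to $1$. The wiring family changes with the weights, but its gain stays at most $\Gamma$. The first bound in (3) gives $1\le(\Gamma/n)^n$.

**Part (ii).** For $x$ uniform on $[-1,1]$ and Lipschitz $f$, integration by parts gives $\mathbb E[xf(x)]=\mathbb E[\frac{1-x^2}2f'(x)]$. Let $s_{jc}$ be the selectivity of reader $j$ in the Jacobian for coordinate $c$. Applying the identity in the variable $X_{a_jc}$, and then Cauchy–Schwarz,
$$\mathbb E[X_{a_jc}F_{jc}]\le\tfrac12\mathbb E\Big|\frac{\partial F_{jc}}{\partial X_{a_jc}}\Big|\le\tfrac12\mathbb E\big[\sqrt{s_{jc}}\,\|\nabla_XF_{jc}\|\big]\le\tfrac12\sqrt{\Lambda\,\mathbb Es_{jc}} .$$
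Since $\mathbb EX_{a_jc}^2=1/3$, Cauchy–Schwarz also gives
$$\tfrac13-\mathbb E[X_{a_jc}F_{jc}]=\mathbb E\big[X_{a_jc}(X_{a_jc}-F_{jc})\big]\le\mathrm{err}/3 .$$
Thus $\mathrm{err}\ge1-\frac32\sqrt{\Lambda\,\mathbb Es_{jc}}$. Apply Lemmas 3.1 and 3.2 for each $c$, with $X$ as the further randomness, to get $\mathbb Es_{jc}\le2(\Gamma/n)^{1/(2L+3)}$. The claim follows since $\frac32\sqrt2<3$. ∎

### A.4 Proof of Proposition 2.4

We may assume $L\le\log_2n$. The Jacobian of (1) is $\sum_s\alpha_sA_s$ plus a matrix of rank at most $\mu$. A mixing step therefore adds one block of size $\mu=O(n)$, which multiplies the gain by $O(1)$. Each separately normalized input adds one rank-one term, and its scale is absorbed into the parameters of the sub-layer that reads it.

The low-rank remainder now has rank $O(L^2)$, so its two blocks contribute a factor $O(L^4)$. The resulting family has $m=O(L)$ and $G\le(Hd/n)^{O(L)}$. The network is still definable with $\exp$ and $\operatorname{erf}$. The arguments of A.3 give $n\le G$ in the first case and $n\le G\cdot(36\Lambda)^{m+1}$ in the second. Take logarithms. ∎

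### A.5 The switch and proof of Lemma 3.3

Let $p=\lfloor(d-1)/k\rfloor-2$. Then $p\ge d/k-3\ge1$ and $kp+2k+1\le d$. Split the $d$ payload coordinates into $\lceil d/p\rceil\le\lceil k/(1-3k/d)\rceil$ groups of size $p$, padding the last with zeros. Assign one head to each group, and write $Y\in\mathbb R^{k\times p}$ for its part of the payload. Its query is
$$\big(Y,\ (b_j)_j,\ (b_j^2)_j,\ 1\big).$$

Create a sink for each $(j,i,u)\in[k]\times[k]\times[p]$. There are $k^2p<kd$ sinks. With $E_{iu}$ denoting a $k\times p$ matrix unit, the read-only coordinates of this sink hold
$$(E_{iu},\ i\,\mathbf e_j,\ \mathbf e_j,\ i^2,\ 1,\ E_{ju}).$$
At the routing token these coordinates are zero. For any $\beta,\gamma,\delta>0$, linear key and value projections of these coordinates give the sink
$$\text{logit }\ -\beta(b_j-i)^2+\delta Y_{iu}-\gamma\qquad\text{and value }\ \delta^{-1}e^\gamma E_{ju}.$$
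The routing token itself has logit $0$ and value $0$. Entry $(j,u)$ of the head's output is therefore
$$\frac{\delta^{-1}\sum_i\exp\big(-\beta(b_j-i)^2+\delta Y_{iu}\big)}{1+e^{-\gamma}\sum_{j',i',u'}\exp\big(-\beta(b_{j'}-i')^2+\delta Y_{i'u'}\big)} .$$
For fixed $\delta$, this tends to $\delta^{-1}\exp(\delta Y_{b_ju})$ as $\beta,\gamma\to\infty$. Subtract $\delta^{-1}$ with the output bias and let $\delta\to0$ to obtain $Y_{b_ju}$. Both limits hold in $C^1$ on bounded sets of $Y$, uniformly over the finitely many address vectors. ∎

### A.6 Proofs of Theorem 2.2(iii) and Theorem 2.3

We first work without normalization and restore it at the end.

**FFN operations.** Let $y$ and $t$ be affine functions of the stream. Suppose that on the intended states $t$ is an integer and $|y|<B$. Then
$$y\,\mathbf 1[t\ge1]=\operatorname{ReLU}\big(y+B(2t-1)\big)-\operatorname{ReLU}\big(B(2t-1)\big),\tag{4}$$
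and neither pre-activation vanishes. For GELU and SiLU, $\sigma(\lambda u)/\lambda\to\operatorname{ReLU}(u)$ as $\lambda\to\infty$, in $C^1$ on compact sets avoiding $0$. For gated units, take $v\equiv1$. So two units implement (4) to any $C^1$ accuracy.

Taking $t\equiv1$ lets us copy, linearly transform or clear $O(nd)$ coordinates with $O(nd)$ units. Every step below writes its result to empty scratch coordinates, copies it back if needed, and clears the scratch space. A step using $O(H)$ heads and $O(Hd)$ units can thus be spread over $O(1)$ blocks. Unused sub-layers have zero output.

**Reduction to sorting.** Form $2n$ records, each with a key, a tag and a payload. With $X_0=0$, they are
$$\text{writer }i:\ \big((n+1)i,\ n+i,\ X_i-X_{i-1}\big),\qquad\text{reader }j:\ \big((n+1)a_j+j,\ j,\ 0\big).$$
They are affine in $(a,X)$, so the embedding can create them. The keys are distinct integers, and so are the tags.

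Sort by key, and replace the payloads by their prefix sums, which is a fixed linear map. The writers preceding reader $j$ are exactly $1,\dots,a_j$, so its payload becomes $X_{a_j}$. Now sort by tag. The first $n$ payloads are the required output.

We use the following theorem (Ajtai et al., 1983; Chvátal, 1992; see also Dobrokhotova-Maikova et al., 2023). For $2\le k\le N$, there is a sorting network on $N$ wires of depth $O(\log N/\log k)$, each layer of which sorts disjoint sets of at most $k$ wires. Take $N=2n$ and
$$k=\min\big\{n,\ \max\{2,\lfloor H/n\rfloor,\lfloor d/4\rfloor\}\big\}.$$
If $k=n$, the depth is $O(1)$. Otherwise $Hd/n<4(k+1)^2\le k^6$, and the depth is $O(\log n/\log(Hd/n))$. It remains to implement one layer of comparators in $O(1)$ blocks.

**Control.** We describe sorting by key; sorting by tag is identical. Inside a comparator, first compute the ranks
$$\rho_i=\sum_{i'}\mathbf 1[\mathrm{key}_i-\mathrm{key}_{i'}+1\ge1].$$
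A scalar field $y_i$ of the records is then moved to output position $j$ by
$$\sum_iy_i\big(\mathbf 1[\rho_i-j+1\ge1]-\mathbf 1[\rho_i-j\ge1]\big).\tag{5}$$
By (4), the ranks and each scalar field cost $O(nk)=O(Hd)$ units over the whole layer. Use (5) for keys and tags.

**Payload.** If $k\le\max\{2,H/n\}$, apply (5) to all $d$ payload coordinates. This costs $O(nkd)=O(Hd)$ units and needs no sinks.

Otherwise $k\le d/4$. Start with each comparator as a bundle, and merge any two bundles having at most $k/2$ wires each. We end with at most $4n/k+1\le5n/k$ bundles, each of at most $k$ wires. Apply (5) with $y_i$ equal to the position of wire $i$ in its bundle, and again with its square. This supplies the addresses required by Lemma 3.3. Pad short bundles with zero payloads and constant addresses.

One switch per bundle now moves all payloads, using at most $20n$ heads. All switches share the same sinks, of which there are fewer than $kd\le\min\{nd,d^2\}$. Their keys and values depend only on read-only coordinates, so updates to the other coordinates of a sink have no effect. Records, scratch space and sink coordinates occupy width $O(nd)$.

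**Accumulated error.** Let $z_t(a,X)$ be the intended state of the routing token after sub-layer $t$. For each $a$ it is affine in $X$. Let $\mathcal Z_t$ be its compact range. We have given implementations $f_t$ that are $C^1$ near $\mathcal Z_{t-1}$ and make $f_t\circ z_{t-1}$ arbitrarily close to $z_t$ in $C^1$, as functions of $X$ for each $a$.

Choose them from last to first. Suppose the chosen suffix $\Phi$ is $C^1$ near $\mathcal Z_t$, and $\Phi\circ z_t$ is within $\eta>0$ of the target in $C^1$. For a sufficiently accurate $f_t$, the map $\Phi\circ f_t$ is $C^1$ near $\mathcal Z_{t-1}$, and $\Phi\circ f_t\circ z_{t-1}$ is within $2\eta$ of the target. Starting from the exact readout and a small enough $\eta$ gives any prescribed $C^1$ accuracy without changing the shape.

**Restoring normalization.** Store $(z,-z,R,-R)$ at every token, where $R$ is a large constant, and mirror every update. The mean is zero, so LayerNorm and RMSNorm coincide. After rescaling by a constant, the normalized copy of $z$ is
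$$z\,\big(1+\|z\|^2/(R^2+c_0)\big)^{-1/2},$$
where $c_0>0$ comes from the stabilizing constant. As $R\to\infty$, this tends to $z$ in $C^1$ on bounded sets.

Choose $R$ after all other weights. The sink states converge by continuity and do not depend on $X$. The routing token avoids all ReLU kinks, so its output converges in $C^1$. The target has sensitivity $1$, so we can achieve both accuracy $\varepsilon$ and $\Lambda\le1+\varepsilon$. This proves Theorem 2.2(iii).

Theorem 2.3 is Lemma 3.3 with $k=n$, followed by the same treatment of normalization. ∎

### A.7 Proof of Theorem 2.5

**Lower bound.** Let layer $l$ have $N_l$ heads, and let $N=\sum_lN_l$. Over all requests, only finitely many nonzero writer–reader blocks occur. Choose a linear functional on $\mathbb R^{d\times d}$ that vanishes on none of them. Applying it to every block gives a wiring family of type $(N_1,\dots,N_L)$ that attains selectivity $1$ at all readers for every request. By (2),
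$$n^n\le\prod_l\binom{N_l+n}{n}.$$
For $0<y<1$, the generating function for monomials in $N_l$ variables gives $\binom{N_l+n}{n}y^n\le(1-y)^{-N_l}$. Take $y=\frac32n^{-1/L}\le\frac34$, for which $-\ln(1-y)\le2y$. Then
$$(3/2)^{nL}=n^ny^{nL}\le(1-y)^{-N}\le e^{2yN}.$$
Hence $N\ge\frac{\ln(3/2)}3Ln^{1+1/L}\ge\frac18Ln^{1+1/L}$.

**Upper bound.** Choose $m_l\in\{\lfloor n^{1/L}\rfloor,\lceil n^{1/L}\rceil\}$ so that $n'=\prod_lm_l$ lies in $[n,\frac32n]$. This is possible because $n^{1/L}\ge2$, so rounding one more factor up multiplies the product by at most $3/2$. Pad to $n'$ writers and readers, using zero payloads and arbitrary requests.

Place the readers at the leaves of a tree with branching factors $m_1,\dots,m_L$. A node at depth $l$ has $n_l=m_{l+1}\cdots m_L$ leaves below it. Set $S_{\rm root}=[n']$. Going down the tree, choose for each node $v$ at depth $l$, with parent $u$, a set $S_v\subseteq S_u$ of size $n_l$ containing every writer requested below $v$. Define
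$$Q_v(t)=\prod_{i\in S_u\setminus S_v}(t-i),\qquad\deg Q_v=n_{l-1}-n_l .$$
Along the path to leaf $j$, these polynomials multiply to $\prod_{i\ne a_j}(t-i)$. Rescale the leaf's polynomial so that the product equals $1$ at $a_j$.

For a node $v$ at depth $l$, define a linear map $\varphi_v$ from polynomials of degree less than $n_l$ to $\mathbb R^d$ by
$$\varphi_{\rm root}(f)=\sum_if(i)X_i,\qquad\varphi_v(f)=\varphi_u(Q_vf).$$
The degrees are compatible, and at leaf $j$ we have $\varphi_j(1)=X_{a_j}$.

Let $\ell^{(l)}_1,\dots,\ell^{(l)}_{n_l}$ be the Lagrange basis for the points $1,\dots,n_l$. Store each $y_{v,t}=\varphi_v(\ell^{(l)}_t)$ in its own slot of the stream. At the root, $y_{{\rm root},t}=X_t$, and at leaf $j$, $y_{j,1}=X_{a_j}$. Interpolation gives
$$y_{v,t'}=\sum_{t=1}^{n_{l-1}}Q_v(t)\,\ell^{(l)}_{t'}(t)\,y_{u,t}.$$
Use one head for each pair $(v,t)$. It reads $y_{u,t}$, has gate $Q_v(t)$, and writes to the slots $(v,t')$ with the fixed coefficients $\ell^{(l)}_{t'}(t)$. Only the gates depend on the request.

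Layer $l$ has $(n'/n_l)\,n_{l-1}=n'm_l\le\frac94n^{1+1/L}$ heads. Summing over the $L$ layers proves the bound. ∎
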